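# CLOCK TOLERANCE OF ASYNCHRONOUS CONSENSUS ALGORITHMS ON SYMMETRIC NETWORKS: REGIME SWITCHING AND MULTISCALE BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the small-step limit of an asynchronous consensus algorithm can end from the initial average. There are \(r\) agents with states in \([-1,1]\) and \(m\) Markov regimes. Clock rates lie within a factor \(1\pm\delta\) of a common value. Link gains are symmetric and lie within a factor \(1\pm\rho\) of those of a connected network with condition number at most \(\Lambda\). Here \(\delta,\rho\le1/2\). If \(\rho=0\) or \(\Lambda\le r^2\), the worst-case expected bias is, up to absolute constants,
\[
\min\{1,\ \delta\sqrt n+\delta\rho\sqrt\Lambda\}.
\]
The number \(n\) depends on what drives the clocks: (1) \(n=1\) if they depend only on a stationary regime process. (2) \(n=\min\{m,\log_2r,\log_2\Lambda\}\) if that process may start anywhere. (3) \(n=\min\{\log_2r,\log_2\Lambda\}\) if they may also depend on the state. We also construct fixed weighted networks on which two clock vectors, with every agent having the same expected rate at all times, produce a bias of order at least \(\min\{1,\delta^2\sqrt{\log r}\}\). This construction uses many regimes and widely separated gains.

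**Key words.** asynchronous algorithm, consensus, regime switching, multiple time scales, lower bound

**AMS subject classifications.** 60J27, 62L20, 93E15

## 1. Introduction

This paper concerns the value on which an asynchronous consensus algorithm settles. In load sharing and resource allocation, agreement is not enough: the sum of the states must return to its initial value. Symmetric links preserve the sum when all agents update together, but not when each agent follows its own clock.

Building on [10, 13], Yin, Yuan, and Wang [14] studied algorithms whose links depend on a Markov chain and whose random computation times depend on the chain and the state. They obtained a switched ordinary differential equation (ODE) as the small-step limit. Their Corollary 3.7 asserts further that the iterates approach the initial average. This needs an additional hypothesis, since constant unequal clocks already lead to a weighted average. That elementary error is only of the order of the clock mismatch \(\delta\). One might therefore hope to repair the corollary with an error \(O(\delta)\), or to recover it when all agents are equally fast on average. We show that both repairs fail, and we find the best bound that can replace them.

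The closest work we know is that of Nagy, Buşoniu, and Morărescu [11]. For a fixed network with uncertain time-varying node gains, they bound the consensus value by the extremes attainable with constant gains. They assume a sign condition along the trajectory, and report that the bounds held in their simulations even when the condition failed. Our results show that in the small-step limit it cannot be dropped, even on the unweighted ring. Frasca and Hendrickx [4] bound the error of randomized schemes whose updates preserve the average in expectation. That property is absent here. The Lyapunov functions of Hendrickx and Tsitsiklis [6] yield the unconditional bound \(O(\delta r)\), which we recall below. Saloff-Coste and Zúñiga [12, section 4.2] and Huang and Kumagai [7] showed that alternating perturbations can destabilize a walk on a line. Fabes and Kenig [3] constructed singular transition laws for diffusions with time-dependent coefficients. These examples exhibit mechanisms that we use, but do not give matching bounds over all networks.

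To our knowledge, the following features are new. (1) On a fixed network, \(m\) regimes that drive the clocks cost at most \(O(\delta\sqrt m)\), whatever the size of the network and the switching rates. (2) Arbitrary clocks on a fixed network cost at most \(O(\delta\sqrt{\log r})\), whatever the gains. (3) Switching gains enter through the product \(\delta\rho\). (4) These orders are attained, within the ranges given in Theorem 2.2. (5) Changing only the *frequency* of switching between two clock vectors can move the consensus value across almost the whole range of the data.

Section 2 gives the model and the main statements. Section 3 proves the upper bounds, and section 4 proves the lower bounds. Section 5 treats the ring, and section 6 records what remains open. An appendix connects the ODE with the discrete algorithm.

## 2. Formulation

Components of a vector carry superscripts, and products of vectors are componentwise. We write \(\mathbb 1\) for the vector of ones and use normalized norms:
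\[
\langle f,g\rangle=\frac1r\sum_if^ig^i,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\langle|f|,\mathbb 1\rangle .
\]
The letters \(K\) and \(c\) denote positive absolute constants that may change from line to line. Put \(\operatorname{sat}(u)=\max\{-1,\min\{1,u\}\}\). Gains \(c_{ij}=c_{ji}\ge0\) define the Laplacian \((Lf)^i=\sum_jc_{ij}(f^i-f^j)\).

Without observation noise, the algorithm of [14] with symmetric links is
\[
x^i_{\tau^i_{k+1}}=x^i_{\tau^i_k}-\mu\big[L(\tilde\alpha_{\tau^i_k})x_{\tau^i_k}\big]^i,\qquad \tau^i_{k+1}=\tau^i_k+Y^i_k. \tag{2.1}
\]
The chain \(\tilde\alpha\) has transition matrix \(I+\varepsilon Q\). The computation time \(Y^i_k\) is a positive integer with conditional mean \(\pi^i(x_{\tau^i_k},\tilde\alpha_{\tau^i_k})\). For \(\varepsilon=\mu\to0\), the limit is
\[
\dot x=-a(x,\alpha(t))\,L(\alpha(t))x,\qquad a^i=1/\pi^i,\qquad x(0)=x_0; \tag{2.2}
\]
see [14, Theorem 3.4] and the appendix. A common factor of the rates \(a^i\) can be absorbed into the gains, so we center them at 1. Our conditions are as follows.

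**(A1)** The process \(\alpha(\cdot)\) is a Markov chain with \(m\) states and irreducible generator \(Q\). The vector \(x_0\in[-1,1]^r\) is nonrandom.

**(A2)** There is a connected nominal network with gains \(c_{ij}\) and Laplacian \(L\), whose eigenvalues \(0=\lambda_1<\lambda_2\le\dots\le\lambda_r\) satisfy \(\lambda_r/\lambda_2\le\Lambda\). In each regime \(\iota\), the gains are symmetric and \(|c_{ij}(\iota)-c_{ij}|\le\rho c_{ij}\), where \(\rho\le1/2\).

**(A3)** Each \(a(\cdot,\iota)\) is Lipschitz, and \(b=a-\mathbb 1\) satisfies \(|b^i|\le\delta\), where \(0<\delta\le1/2\).

Call the clocks *exogenous* if \(a\) does not depend on \(x\). The network stays connected with gains bounded below, so \(x(t)\) converges exponentially to some \(x_\infty\mathbb 1\). With \(\eta=\langle x_0,\mathbb 1\rangle\), define the *bias*
\[
\beta=x_\infty-\eta\in[-2,2].
\]

*Remark 2.1.* The largest component of \(x(t)\) is nonincreasing, the smallest is nondecreasing, and \(x_\infty\) lies between them. Hence, if a sequence of solutions converges in distribution at each fixed time to a process that reaches consensus, the consensus values converge in distribution too. In particular, we may use a reducible generator in a lower bound. Adding a small rate between every two regimes restores (A1) and changes the law of \(\beta\) arbitrarily little.

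**Theorem 2.2.** *Let \(r,m,\Lambda\ge2\). Let \(B\) be the supremum of \(E|\beta|\) over systems satisfying* (A1)–(A3), *with at most \(r\) agents and at most \(m\) regimes, in one of the following classes.*

(a) *Exogenous clocks and stationary \(\alpha(\cdot)\). Put \(n=1\).*

(b) *Exogenous clocks and any initial law. Put \(n=\min\{m,\log_2r,\log_2\Lambda\}\).*

(c) *State-dependent clocks and any initial law. Put \(n=\min\{\log_2r,\log_2\Lambda\}\).*

*In each case,*
\[
c\min\big\{1,\ \delta\sqrt n+\delta\rho\min(r,\sqrt\Lambda)\big\}\le B\le K\min\big\{1,\ \delta r,\ \delta\sqrt n+\delta\rho\sqrt\Lambda\big\}. \tag{2.3}
\]
*The two sides have the same order if \(\rho=0\), if \(\Lambda\le r^2\), or if \(\rho\) is bounded away from zero.*

In (b), the number of regimes cannot be replaced by the number of distinct clock vectors.

**Theorem 2.3.** *For every integer \(n\ge1\), there is a system with \(r=2^{n+1}\) agents, \(r-2\) regimes, \(\rho=0\), and some finite \(\Lambda\), with the following properties. Its clocks are exogenous, take only two vector values, and satisfy \(Ea(\alpha(t))=\mathbb 1\) for all \(t\). Moreover,*
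\[
E\beta\ge\tfrac1{13}\min\{1,\delta^2\sqrt n\}.
\]
*If \(\delta^2\sqrt n\to\infty\), the systems and initial states can be chosen so that \(\beta\to2\) in probability.*

## 3. Upper bounds on the bias

The first three subsections treat a fixed network. A *clock signal* is a measurable function \(a(t)=\mathbb 1+b(t)\) with \(|b^i(t)|\le\delta\). When \(\rho=0\), every sample path of (2.2) solves
\[
\dot x=-a(t)Lx,\qquad x(0)\in[-1,1]^r, \tag{3.1}
\]
for some clock signal. Put \(P_t=e^{-tL}\) and \(\mathcal E(f)=\langle f,Lf\rangle\).

### 3.1. Basic properties

**Lemma 3.1.** *Along a solution of* (3.1),
\[
\frac d{dt}\mathcal E(x)\le-\|Lx\|^2,\qquad \mathcal E(x(t))\le\frac2te^{-\lambda_2t/2}.
\]

*Proof.* The derivative equals \(-2\langle Lx,aLx\rangle\), and \(a^i\ge1/2\). Since \(\mathcal E(x)\le\|x\|\|Lx\|\le\|Lx\|\), we get \(\mathcal E(x(t/2))\le2/t\). On \([t/2,t]\), use \(\|Lx\|^2\ge\lambda_2\mathcal E(x)\). ∎

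For a given signal, the consensus value is a linear function of the state at time \(t\). Write it as \(\langle w(t),x(t)\rangle\). The *influence vector* \(w(t)\) is nonnegative, has mean 1, and depends only on the signal after time \(t\).

**Lemma 3.2.** *We have \(\beta=\langle w(0)-\mathbb 1,x_0\rangle\) and*
\[
w(0)-\mathbb 1=-\int_0^\infty LP_t\big(b(t)w(t)\big)\,dt. \tag{3.2}
\]

*Proof.* Since \(\langle w,x\rangle\) is constant along every solution, \(\dot w=L(aw)\). Thus \(\frac d{dt}P_tw=LP_t(bw)\). Also \(P_tw(t)\to\mathbb 1\), because \(w\) is bounded and has mean 1. ∎

### 3.2. Exogenous clocks

Define
\[
R_\lambda(\iota,j)=\int_0^\infty\lambda e^{-\lambda t}\,(e^{tQ})_{\iota j}\,dt,\qquad S(Q)=\max_\iota\sum_j\sup_{\lambda>0}R_\lambda(\iota,j).
\]
Thus \(S(Q)\) counts each regime by the largest share of time it occupies on any time scale. We have \(S(Q)\le m\), and \(S(Q)\) is unchanged when \(Q\) is multiplied by a positive constant.

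**Theorem 3.3.** *Suppose that \(\rho=0\) and the clocks are exogenous. For every initial law,*
\[
E|\beta|\le\delta\sqrt{5S(Q)}\le\delta\sqrt{5m}.
\]
*If \(\alpha(\cdot)\) is stationary, then \(E\beta^2\le\delta^2/(1-\delta^2)\).*

*Proof.* Let \(\varphi_k\) be orthonormal eigenvectors of \(L\). By (3.2) and Jensen's inequality, for \(k\ge2\),
\[
\langle w(0)-\mathbb 1,\varphi_k\rangle^2\le\int_0^\infty\lambda_ke^{-\lambda_kt}\langle b(\alpha(t))w(t),\varphi_k\rangle^2dt. \tag{3.3}
\]
The coefficient for \(k=1\) vanishes. Given \(\alpha(t)=j\), the vector \(w(t)\) has the law of \(w(0)\) for the chain started at \(j\). Put \(u=\max_jE_j\|w(0)-\mathbb 1\|^2\), which is finite. Taking expectations in (3.3) and summing gives
\[
\begin{aligned}
E_\iota\|w(0)-\mathbb 1\|^2&\le\sum_j\sum_{k\ge2}R_{\lambda_k}(\iota,j)\,E_j\langle b(j)w(0),\varphi_k\rangle^2\\
&\le\sum_j\sup_\lambda R_\lambda(\iota,j)\,\delta^2E_j\|w(0)\|^2\le\delta^2S(Q)(1+u).
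\end{aligned}
\]
If \(\delta^2S(Q)\le4/5\), then \(u\le5\delta^2S(Q)\), and we use \(|\beta|\le\|w(0)-\mathbb 1\|\). Otherwise the claim follows from \(|\beta|\le2\).

In the stationary case, the law of \(b(\alpha(t))w(t)\) does not depend on \(t\). So (3.3) gives \(\bar u\le\delta^2(1+\bar u)\) for \(\bar u=E\|w(0)-\mathbb 1\|^2\). ∎

### 3.3. Arbitrary clocks

A weighted network can have as many as \(r-1\) separated time scales, so counting scales does not give a logarithmic bound. We use entropy instead. Put
\[
\Theta(s)=\max_{f\in[-1,1]^r}\mathcal E(P_sf),\qquad H=\int_0^\infty\Theta(s)\,ds .
\]
The next lemma rests on a known idea: entropy growth controls the distance between heat kernels started at neighboring vertices. See [1], and [5] for a recent bound of this kind that is uniform in the gains.

**Lemma 3.4.** \(H\le\min\{\log r,\ 1+\log\Lambda\}\).

*Proof.* Let \(p_s(i,k)\) be the entries of \(P_s\), and put \(h(s)=-r^{-1}\sum_{i,k}p_s(i,k)\log p_s(i,k)\). Then \(h(0)=0\) and \(h(\infty)=\log r\). Differentiation and Pinsker's inequality give
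\[
\begin{aligned}
h'(s)&=\frac1r\sum_{i<j}c_{ij}\sum_k\big(p_s(i,k)-p_s(j,k)\big)\log\frac{p_s(i,k)}{p_s(j,k)}\\
&\ge\frac1r\sum_{i<j}c_{ij}\Big(\sum_k|p_s(i,k)-p_s(j,k)|\Big)^2\ge\Theta(s).
\end{aligned}
\]
Hence \(H\le\log r\). For the other bound, use \(\Theta(s)\le\max_{\lambda_2\le\lambda\le\lambda_r}\lambda e^{-2\lambda s}\) and
\[
\int_0^\infty\max_{\lambda_2\le\lambda\le\lambda_r}\lambda e^{-\lambda t}\,dt=1+\frac1e\log\frac{\lambda_r}{\lambda_2}.\qquad∎ \tag{3.4}
\]

We transfer this estimate to unequal clocks by a Nash-type argument, in the manner of [2]. Let \(\Theta^*(t)\) be the supremum of \(\mathcal E(x(t))\) over all clock signals and all solutions of (3.1). The signal and the initial state may be chosen separately for each \(t\).

**Lemma 3.5.** \(\int_0^\infty\Theta^*(t)\,dt\le8H\).

*Proof.* Since \(\lambda(1-e^{-2\lambda s})\le2s\lambda^2\), every \(f\in[-1,1]^r\) satisfies
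\[
\mathcal E(f)\le\Theta(s)+2s\|Lf\|^2,\qquad s\ge0. \tag{3.5}
\]
Let \(\ell(u)\) be the length of \(\{s:\Theta(s)>u\}\). As \(\Theta\) is continuous and nonincreasing, \(\Theta(\ell(u))\le u\). Also \(\int_0^\infty\ell(u)\,du=H\).

Let \(v(t)=\mathcal E(x(t))>0\). Apply (3.5) with \(f=x(t)\) and \(s=\ell(v/2)\). Lemma 3.1 then gives \(1\le-4\ell(v/2)\dot v/v\). Therefore
\[
t\le T(v(t)),\qquad\text{where } T(u)=\int_u^\infty\frac{4\ell(v/2)}v\,dv.
\]
So \(\Theta^*(t)>u\) implies \(t\le T(u)\), and
\[
\int_0^\infty\Theta^*(t)\,dt\le\int_0^\infty T(u)\,du=4\int_0^\infty\ell(v/2)\,dv=8H.\qquad∎
\]

**Theorem 3.6.** *For every clock signal, the solution of* (3.1) *satisfies \(|\beta|\le12\delta\sqrt H\). In particular, \(|\beta|\le12\delta\sqrt{\log r}\).*

*Proof.* Put \(V=\int_0^\infty\|Lx\|_1dt\) and \(D=\int_0^\infty\mathcal E(x)\,dt\). Both are finite. Since \(\langle\mathbb 1,Lx\rangle=0\), we have \(\beta=-\int_0^\infty\langle b,Lx\rangle dt\), so \(|\beta|\le\delta V\). Integrating \(\frac12\frac d{dt}\|x\|^2=-\mathcal E(x)-\langle bx,Lx\rangle\) gives
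\[
D\le\tfrac12+\delta V. \tag{3.6}
\]

Fix \(t>0\). Solve \(\dot z(s)=a(s)Lz(s)\) backward on \([t,2t]\) from \(z(2t)=\operatorname{sign}(Lx(2t))\). In reversed time, \(z\) solves an equation of the form (3.1), so \(\mathcal E(z(t))\le\Theta^*(t)\). Moreover,
\[
\frac d{ds}\langle z,Lx\rangle=\langle aLz,Lx\rangle-\langle Lz,aLx\rangle=0.
\]
It follows that
\[
\|Lx(2t)\|_1=\langle z(t),Lx(t)\rangle\le\Theta^*(t)^{1/2}\mathcal E(x(t))^{1/2}.
\]
Integrate in \(t\). The Cauchy–Schwarz inequality, Lemma 3.5, and (3.6) give \(V^2\le32HD\le16H+32\delta HV\). Thus \(V\le4\sqrt H+32\delta H\). With \(u=\delta\sqrt H\),
\[
|\beta|\le\min\{2,\,4u+32u^2\}\le12u.\qquad∎
\]

### 3.4. Switching gains

Fix a sample path of (2.2), and put \(L_t=L(\alpha(t))\) and \(a(t)=a(x(t),\alpha(t))\). Let \(x^\circ\) solve (3.1) with this signal and the same initial state, and let \(\beta^\circ\) be its bias.

**Theorem 3.7.** (i) *If \(\delta\le1/18\) and \(\rho\le1/36\), then \(|\beta-\beta^\circ|\le K\delta\rho\sqrt\Lambda\).*

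(ii) *For all \(\delta,\rho\le1/2\), we have \(|\beta|\le K\delta\min\{\sqrt\Lambda,r\}\).*

*Proof.* (i) We may assume \(\delta\rho\sqrt\Lambda\le1/720\), since \(|\beta-\beta^\circ|\le2\). Put \(\omega(t)=t^{1/4}e^{\lambda_2t/8}\) and, for finite \(T\), \(N(f)^2=\int_0^T\omega^2\|f\|^2dt\). We first show that
\[
N\Big(\int_0^tLP_{t-s}f(s)\,ds\Big)\le9N(f). \tag{3.7}
\]
By diagonalization, it suffices to bound on \(L^2(0,T)\) the operator with kernel \(\lambda e^{-\lambda(t-s)/2}(t/s)^{1/4}\), \(s<t\), for each \(\lambda\ge\lambda_2\). The part \(s\ge t/2\) has norm at most \(2^{5/4}\), by Young's inequality. For \(s<t/2\), the kernel is at most \((4/e)t^{-3/4}s^{-1/4}\), so Hardy's inequality bounds this part by \(16/e\). The sum is less than 9.

By (A2), \(L_t-L=L^{1/2}U_tL^{1/2}\), where \(U_t\) has operator norm at most \(\rho\). Put \(g=L_tx-Lx^\circ\). Then \(x=x^\circ+y+z\), where
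\[
\dot y=-Ly-bg,\qquad\dot z=-Lz-(L_t-L)x,\qquad y(0)=z(0)=0.
\]
Write \(X=N(L^{1/2}x)\), \(X^\circ=N(L^{1/2}x^\circ)\), and \(G=N(g)\). By (3.7),
\[
N(Ly)\le9\delta G,\qquad N(L^{1/2}z)\le9\rho X.
\]
Since \(g=(L_t-L)x+Ly+Lz\), we obtain
\[
G\le10\rho\sqrt{\lambda_r}\,X+9\delta G,\qquad X\le X^\circ+9\delta\lambda_2^{-1/2}G+9\rho X.
\]
The first inequality gives \(G\le20\rho\sqrt{\lambda_r}X\), and the second then gives \(X\le2X^\circ\). By Lemma 3.1, \(X^\circ\le K\lambda_2^{-1/4}\).

Finally, \(\beta-\beta^\circ=-\int_0^\infty\langle b,g\rangle dt\) and \(\int_0^\infty\omega^{-2}dt\le K\lambda_2^{-1/2}\). Letting \(T\to\infty\) and applying the Cauchy–Schwarz inequality, we get
\[
|\beta-\beta^\circ|\le K\delta\lambda_2^{-1/4}\cdot\rho\sqrt{\lambda_r}\,\lambda_2^{-1/4}\le K\delta\rho\sqrt\Lambda.
\]

(ii) Put \(s=\|x-\langle x,\mathbb 1\rangle\mathbb 1\|\) and \(v=\langle x,L_tx\rangle\). We have \(v\ge\lambda_2s^2/2\) and \(\|L_tx\|^2\le3\lambda_rv/2\). Hence \(s\|L_tx\|\le\sqrt{3\Lambda}\,v\). If \(\delta\sqrt{3\Lambda}\le1/2\), then
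\[
s\dot s\le-v+\delta s\|L_tx\|\le-\frac v2\le-\frac{s\|L_tx\|}{2\sqrt{3\Lambda}}.
\]
So \(|\beta|\le\delta\int_0^\infty\|L_tx\|dt\le2\delta\sqrt{3\Lambda}\). If \(\delta\sqrt{3\Lambda}>1/2\), use \(|\beta|\le2\).

The bound in \(r\) follows the argument of [6]. Let \(\kappa=(1+\delta)/(1-\delta)\), and let \(p_k\) be the probability vector proportional to \(\kappa^k\), \(1\le k\le r\). Put \(W(x)=\sum_kp_kx^{(k)}\), where \(x^{(1)}\le\dots\le x^{(r)}\) are the ordered components. For almost every \(t\), labeling the agents in this order,
\[
\frac d{dt}W(x)=\sum_{i<j}c_{ij}(\alpha(t))(p_ia^i-p_ja^j)(x^j-x^i)\le0.
\]
Thus \(\beta\le W(x_0)-\eta\le\sum_k|p_k-1/r|\le\kappa^r-1\). The same holds for \(-\beta\). Together with \(|\beta|\le2\), this gives \(|\beta|\le K\delta r\). ∎

## 4. Lower bounds: slowly and rapidly varying regimes

Two of our constructions accumulate small biases over many coordinates, as in Kakutani's theorem on product measures [9]. They use the following elementary estimate.

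**Lemma 4.1.** *Let \(Z_1,\dots,Z_n\) be random signs with \(E[Z_k\mid Z_1,\dots,Z_{k-1}]\ge p_k\), for constants \(p_k\in[0,\delta]\). Put \(\bar p=\sum_kp_k/(\delta n)\).*

(i) *The odd function \(f(z)=\operatorname{sat}\big(\sum_kz_k/(4\sqrt n)\big)\) satisfies \(Ef(Z)\ge\frac16\bar p\min\{1,\delta\sqrt n\}\).*

(ii) *Suppose that \(\bar p\ge\gamma\) for a fixed \(\gamma>0\), and that \(\delta\sqrt n\to\infty\). Let \(g(z)=\operatorname{sign}(\sum_kz_k-\gamma\delta n/2)\). Then the uniform average of \(g\) tends to \(-1\), while \(Eg(Z)\to1\).*

*Proof.* By sequential coupling, \(Z\) dominates independent signs with means \(p_k\). Both functions are increasing, so we may assume that \(Z\) has this product law. Chebyshev's inequality gives (ii).

For (i), multiply all means by \(\theta=\min\{1,1/(\delta\sqrt n)\}\), which can only decrease \(Ef\). While all means lie in \([0,n^{-1/2}]\), the sum \(\Sigma\) of any \(n-1\) of the signs has \(E\Sigma^2\le2n\). The derivative of \(Ef\) with respect to the remaining mean is therefore at least
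\[
\frac{P(|\Sigma|\le3\sqrt n)}{4\sqrt n}\ge\frac7{36\sqrt n}.
\]
Integrate from the means \(0\) to the means \(\theta p_k\). ∎

### 4.1. A chain that slows down

**Theorem 4.2.** *For every integer \(n\ge1\), there is a system with \(2^n\) agents, \(n\) regimes, exogenous clocks, \(\rho=0\), and \(\lambda_r/\lambda_2=2^n-1\), such that*
\[
E\beta\ge\tfrac1{200}\min\{1,\delta\sqrt n\}.
\]
*If \(\delta\sqrt n\to\infty\), then \(\beta\to2\) in probability for suitable initial states.*

*Proof.* The agents are the points \(z\in\{-1,1\}^n\). Two agents that differ only in coordinate \(k\) are linked with gain \(2^{-k}\). The eigenvalues are the subset sums of \(\{2^{1-k}:1\le k\le n\}\), which gives the stated ratio.

In regime \(k\), put \(a^z=1-\delta z_k\). The chain starts at 1, moves from \(k\) to \(k+1\) at rate \(2^{-k}\), and stays at \(n\); see Remark 2.1. For \(k<n\), its holding times are \(T_k=2^k\xi_k\), with independent standard exponentials \(\xi_k\). Condition on them, and for the moment stop regime \(n\) after a finite time \(T_n=2^n\xi_n\).

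The average state at the stopping time equals \(Ex_0^Z\), where \(Z\) is the endpoint of the following random walk. It starts uniformly and passes through phases \(n,n-1,\dots,1\), of lengths \(T_n,\dots,T_1\). In phase \(k\), coordinate \(j\) flips at rate \(2^{-j}(1-\delta z_k)\).

Before phase \(k\), the rates depend only on coordinates above \(k\). So coordinates \(1,\dots,k\) are still uniform when that phase starts. During phase \(k\), coordinate \(k\) is an autonomous two-state chain, and it ends with mean \(\delta(1-e^{-2\xi_k})\). At that moment the lower coordinates are uniform and independent of it.

Afterward, the lower coordinates evolve autonomously. Given their path, coordinate \(k\) flips a Poisson number of times, independently of its value, with mean at most \(\frac32\,2^{-k}\sum_{j<k}T_j\). Consequently,
\[
E[Z_k\mid Z_1,\dots,Z_{k-1}]\ge p_k:=\delta(1-e^{-2\xi_k})\exp\Big(-3\sum_{j<k}2^{j-k}\xi_j\Big).
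\]
Let \(\xi_n\to\infty\). By independence and Jensen's inequality, \(Ep_k\ge\frac23e^{-3}\delta>\delta/31\). With \(x_0=f\), we have \(\eta=0\), and Lemma 4.1(i) gives \(E\beta\ge\min\{1,\delta\sqrt n\}/186\).

The sum \(\sum_kp_k/\delta\) is 5-Lipschitz in each \(\xi_j\). By the Efron–Stein inequality, its variance is at most \(25n\). So \(\bar p\ge1/32\) with probability tending to 1, and Lemma 4.1(ii) gives the last claim. ∎

State-dependent clocks achieve as much with a single regime. It is enough that each agent compute slightly faster when its state is rising.

**Lemma 4.3.** *Fix \(L\) and \(x_0\). Let \(\beta_\theta\) be the bias for the clocks \(a^i(x)=1+\delta\operatorname{sat}(-(Lx)^i/\theta)\). Then \(\liminf_{\theta\downarrow0}\beta_\theta\) is at least the bias of any clock signal.*

*Proof.* For real \(v\) and \(|b|\le\delta\),
\[
v\big(1+\delta\operatorname{sat}(v/\theta)\big)\ge(1+b)v-\delta\theta.
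\]
Let \(x_\theta\) be the solution for the state-dependent clocks, and let \(x\) be the solution for a signal \(a(t)\). Then \(d=x_\theta-x+\delta\theta t\mathbb 1\) satisfies \(\dot d\ge-a(t)Ld\) and \(d(0)=0\). Hence \(d\ge0\), and \(\eta+\beta_\theta\ge\min_ix^i(T)-\delta\theta T\). Let \(\theta\to0\) and then \(T\to\infty\). ∎

### 4.2. A rapidly varying chain

Let \(\sigma(t)\in\{-1,1\}\) flip at rate \(q\ge1\). Let \(G\) be an adapted process, bounded by a fixed constant, whose paths are \(\ell\)-Lipschitz. Then, for fixed \(T\),
\[
E\sup_{t\le T}\Big|\int_0^t\sigma G\,ds\Big|=O(q^{-1/2}+\ell/q). \tag{4.1}
\]
Indeed, \(2q\sigma\,dt=d\mathcal M-d\sigma\), where \(\mathcal M\) is a martingale with predictable quadratic variation \(4qt\). Apply Doob's inequality to \(\int G\,d\mathcal M\), and integrate \(\int G\,d\sigma\) by parts.

The next construction adapts the alternating examples of [7, 12].

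**Theorem 4.4.** *On the path with \(k\ge2\) agents and unit nominal gains, there is a stationary system with two regimes and exogenous clocks for which \(E\beta\ge\frac13\tanh(\delta\rho k/4)\).*

*Proof.* Assume \(\rho>0\), since otherwise equal clocks suffice. Start \(\sigma\) uniformly, and put
\[
a^i=1+\delta\sigma(-1)^i,\qquad c_{i,i+1}(\sigma)=1+\rho\sigma(-1)^i.
\]
By (4.1) and Gronwall's inequality, the solution converges as \(q\to\infty\) to that of the averaged equation. There, each agent gives weight \(1+\delta\rho\) to its right neighbor and \(1-\delta\rho\) to its left neighbor. The averaged equation conserves \(\sum_ie^{\theta i}x^i\), where \(\theta=\log\frac{1+\delta\rho}{1-\delta\rho}\ge2\delta\rho\).

Put \(u_i=i-(k+1)/2\) and \(x_0^i=\operatorname{sign}u_i\). Then \(\eta=0\), and the limiting bias is
\[
\frac{\sum_i\cosh(\theta u_i)\tanh(\theta|u_i|)}{\sum_i\cosh(\theta u_i)}.
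\]
At least half of the indices have \(|u_i|\ge k/8\), and they carry the largest weights. So the ratio is at least \(\frac12\tanh(\delta\rho k/4)\). By Remark 2.1, a large finite \(q\) suffices. ∎

*Completion of the proof of Theorem 2.2.* We have \(B\le2\), and Theorem 3.7(ii) gives \(B\le K\delta r\). The remaining upper bound is trivial if \(\delta>1/18\), and it follows from Theorem 3.7(ii) if \(\rho>1/36\). Otherwise, apply Theorem 3.7(i), and bound \(E|\beta^\circ|\) by Theorem 3.3 or by Theorem 3.6 and Lemma 3.4.

For the lower bound, Theorem 4.2 with \(\lfloor n\rfloor\) coordinates gives \(B\ge c\min\{1,\delta\sqrt n\}\) in cases (a) and (b). In case (c), choose a sample path of that construction with bias at least \(E\beta\), and apply Lemma 4.3.

The path on \(k\) agents has condition number \(\cot^2(\pi/2k)\). This is at most \(k^2\), and equals 1 for \(k=2\). So Theorem 4.4 applies in all three cases with \(k=\max\{2,\lfloor\min(r,\sqrt\Lambda)\rfloor\}\). The larger of the two lower bounds gives (2.3). ∎

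### 4.3. A chain that is slow and fast at once

In [14], the chain is slow or fast relative to the whole network. If the gains span many scales, it can be slow for some agents and fast for others. The first group then responds to a harmonic mean of the clock rates, and the second to an arithmetic mean. The switching frequency determines where the boundary between the groups lies.

*Proof of Theorem 2.3.* Let \(N=2^n\). The agents are the pairs \((u,s)\) with \(1\le u\le N\) and \(s=\pm1\). The two clock vectors are
\[
a^{(u,s)}=1+\delta\sigma s,\qquad\sigma=\pm1.
\]
List \(1,\dots,N-1\) as \(v_1,\dots,v_{N-1}\), in nondecreasing order of the largest power of 2 dividing them. Let \(J\) and \(M\) be large. The network is a ladder:

- \((u,1)\) is linked to \((u,-1)\) with gain \(g_u=M^{2u}\);
- \((v_j,s)\) is linked to \((v_j+1,s)\) with gain \(J^{-2j}\).

The regimes are the pairs \((j,\sigma)\), and we call \(j\) the stage. Initially \(j=1\) and \(\sigma\) is uniform. The stage moves from \(j\) to \(j+1\) at rate \(J^{-2j-1}\), and the last stage is absorbing. During stage \(j\), the sign \(\sigma\) flips at rate \(q=M^{2v_j+1}\). By symmetry, \(Ea(\alpha(t))=\mathbb 1\). This remains true when equal small rates are added as in Remark 2.1.

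(a) *The limit \(M\to\infty\).* Fix \(J\) and a time horizon, and condition on the times at which the stage changes. Write \(x^{(u,s)}=X^u+sd^u\), and take \(d(0)=0\). Let \(\tilde L\) be the Laplacian of the path on \(\{1,\dots,N\}\) with the gains \(J^{-2j}\) above. Put
\[
F=\tilde LX,\qquad G^u=2g_ud^u+(\tilde Ld)^u.
\]
Equation (2.2) becomes
\[
\dot X=-F-\delta\sigma G,\qquad\dot d=-G-\delta\sigma F. \tag{4.2}
\]
Since \(X\) and \(d\) are bounded, \(\dot d^u=-2g_ud^u+O(1)\), and so \(d^u=O(1/g_u)\). Therefore \(G\) and \(\dot d\) are \(O(1)\), and \(G^u\) has Lipschitz constant \(O(g_u)\). These bounds are uniform in \(M\).

Consider stage \(j\). If \(u\le v_j\), then \(g_u/q\le1/M\), and (4.1) shows that \(\int\sigma G^u\,dt\to0\).

If \(u>v_j\), eliminate \(G\) from (4.2) to get
\[
\dot X^u=-(1-\delta^2)F^u+\delta\sigma\dot d^u.
\]
Integration between successive flips bounds \(|\int\sigma\dot d^u\,dt|\) by \(O(1/g_u)\) times one plus the number of flips. Its mean is \(O(q/g_u)=O(1/M)\).

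By Gronwall's inequality, \(X\) converges in probability to the solution of
\[
\dot X=-\bar a_j\tilde LX\quad\text{in stage }j,\qquad
\bar a_j^u=\begin{cases}1,&u\le v_j,\\1-\delta^2,&u>v_j.\end{cases} \tag{4.3}
\]

(b) *The limit \(J\to\infty\) in* (4.3). Each stage \(j<N-1\) lasts \(J^{2j+1}\xi_j\), with \(\xi_j\) standard exponential. Deleting the links with index above \(j\) during this stage changes the state by \(O(\xi_j/J)\), because the flow does not increase the maximum norm. Each remaining component converges to its mean weighted by \(1/\bar a_j^u\). The rate of convergence is at least \(J^{-2j}\) times a positive constant depending only on \(N\).

In the limit, stage \(j\) therefore merges the two components adjacent to the link \((v_j,v_j+1)\). By induction, the state is already constant on each component, so the other components do not change. By the ordering of the links, the merged components are the two halves of a dyadic interval. The left half has clock rate 1 and the right half has rate \(1-\delta^2\). Their values are thus averaged with weights
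\[
\frac{1-\delta'}2\ \text{ and }\ \frac{1+\delta'}2,\qquad\delta'=\frac{\delta^2}{2-\delta^2}\ge\frac{\delta^2}2.
\]
Identify \(u\) with \(z\in\{-1,1\}^n\) through the binary digits of \(u-1\). The consensus value converges to
\[
\sum_zX^z(0)\prod_{k=1}^n\frac{1+\delta'z_k}2.
\]
Apply Lemma 4.1 with \(\delta'\) in place of \(\delta\) and \(p_k=\delta'\). For \(X(0)=f\), the limiting bias is at least \(\frac1{12}\min\{1,\delta^2\sqrt n\}\). For the initial state in Lemma 4.1(ii), it tends to 2 when \(\delta^2\sqrt n\to\infty\). By Remark 2.1, it remains to choose \(J\) large, then \(M\) large, and then the added transition rates small. ∎

## 5. An illustrative example

The order \(\delta\sqrt{\log r}\) does not require unequal gains. We show this with a lacunary signal, in the spirit of the singular examples in [3].

*Example 5.1.* Take the ring with \(r\ge8\) agents and unit gains, and put \(n=\lfloor\log_2r\rfloor-2\). For \(0\le k<n\), the vector \(\psi_k^i=\cos(2\pi2^ki/r)\) has eigenvalue \(\nu_k=4\sin^2(\pi2^k/r)\). Since \(\nu_{k+1}>2\nu_k\), the intervals \([1/\nu_k,2/\nu_k]\) are disjoint. Set \(b(t)=-\delta\psi_k\) on the \(k\)th interval, and \(b(t)=0\) elsewhere. By (3.2),
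\[
w(0)-\mathbb 1=(e^{-1}-e^{-2})\,\delta\,\Psi-\int_0^\infty LP_t\big(b(w-\mathbb 1)\big)dt,\qquad\Psi=\sum_k\psi_k. \tag{5.1}
\]

We have \(\|\Psi\|^2=n/2\). The trigonometric polynomial \(\Psi^4\) has degree less than \(r\), so its average over the ring equals its average over the circle. This is at most \(Kn^2\), by the fourth-moment bound for lacunary sums [15, Chapter V]. Hölder's inequality gives \(\|\Psi\|_1\ge c\sqrt n\).

Since \(\lambda_r/\lambda_2\le r^2\), Jensen's inequality as in (3.3), together with (3.4), gives
\[
\Big\|\int_0^\infty LP_tf(t)\,dt\Big\|\le K\sqrt n\,\sup_t\|f(t)\|.
\]
Apply this to (3.2) and its time shifts. When \(\delta\sqrt n\) is small, we get \(\sup_t\|w(t)-\mathbb 1\|\le K\delta\sqrt n\). The integral in (5.1) then has norm at most \(K\delta^2n\). For \(x_0=\operatorname{sign}(w(0)-\mathbb 1)\),
\[
\beta=\|w(0)-\mathbb 1\|_1\ge c\delta\sqrt n-K\delta^2n.
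\]
If \(\delta\sqrt n\) is not small, use a signal of smaller amplitude. By Lemma 4.3 and Theorem 3.6, the worst-case bias on the unweighted ring, with one regime and state-dependent clocks, has order exactly \(\min\{1,\delta\sqrt{\log r}\}\).

## 6. Further remarks

For fixed symmetric networks with state-dependent clocks, the averaging constraint holds in the limit, uniformly over networks and bounded initial states, if and only if \(\delta\sqrt{\log r}\to0\). For exogenous clocks, the corresponding condition is \(\delta\sqrt{\min\{m,\log r\}}\to0\). The conclusion of [14, Corollary 3.7] can be recovered to this extent and no further.

Two gaps remain. First, the bounds in (2.3) need not match when \(\Lambda\gg r^2\) and \(\rho\) is small but positive. Second, we have not shown that Theorem 2.3 has the optimal order. With two clock vectors, our results say that \(\delta=o((\log r)^{-1/2})\) is sufficient for vanishing bias and that \(\delta=o((\log r)^{-1/4})\) is necessary.

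## Appendix. Passage to the discrete algorithm

Every system satisfying (A1)–(A3) arises from (2.1). Double the gains, put \(\pi^i=2/a^i\in[4/3,4]\), and let \(Y_k^i\in\{1,4\}\) have this conditional mean. Let \(x^\mu(t)\) and \(\alpha^\mu(t)\) be the state and the regime at step \(\lfloor t/\mu\rfloor\). The following is the usual ODE argument [8], combined with the maximum principle.

**Theorem A.1.** *Suppose that \(\varepsilon=\mu\), that the computation times are bounded by a constant \(\bar Y\), and that* (2.2) *satisfies* (A1)–(A3) *after normalization. For every \(t_\mu\to\infty\), the iterates of* (2.1) *satisfy \(x^\mu(t_\mu)\to x_\infty\mathbb 1\) in distribution.*

*Proof.* For small \(\mu\), each update is a convex combination of states held at most \(\bar Y\) steps earlier. So the iterates stay in \([-1,1]^r\). Let \(\Phi\) be the right-hand side of (2.2). An increment of agent \(i\) equals
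\[
\mu\Phi^iY_k^i+\mu\Phi^i(\pi^i-Y_k^i),
\]
with \(\Phi^i\) and \(\pi^i\) evaluated at step \(\tau_k^i\).

On \([0,T]\), the second terms sum to a martingale of size \(O(\sqrt\mu)\). The first terms sum to \(\int\Phi^i(x^\mu,\alpha^\mu)\,dt\), with an error of \(O(\mu)\) times one plus the number of switches. Since \(\alpha^\mu\) converges weakly to \(\alpha\), Gronwall's inequality shows that \(x^\mu\) converges weakly to \(x\) on \([0,T]\).

All later states lie between the smallest and largest components of \(x^\mu\) on \([T-\bar Y\mu,T]\). Let \(\mu\to0\) and then \(T\to\infty\). ∎

With observation noise, suppose only that \(x^\mu\) converges weakly to \(x\) on bounded intervals, which is the conclusion of [14, Theorem 3.4]. A diagonal argument then gives the same limit whenever \(t_\mu\to\infty\) slowly enough. The lower bounds therefore apply in that setting as well.
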